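\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
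\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mean}{mean}

\title{\bf The Exact Accuracy Limit of Constrained Personalized Federated Learning with Nonconvex Local Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the personalized federated model of Ebrahimi, Burbano, and Yousefian, each of $m$ agents chooses a model from a private set. The loss is evaluated at the average model, and weights $\sigma_i$ pull the models toward that average. We ask how close to the global optimum the agents can get when their sets are nonconvex, as sparsity and quantization budgets are. The answer is the value $\Gamma$ of an $m\times m$ semidefinite program. A federated method that accesses the sets only through projections returns feasible models with expected gap $\Gamma+\epsilon$ in $\mathcal O(\epsilon^{-1/2})$ rounds. Gap $\Gamma-\epsilon$ requires a number of oracle calls exponential in the dimension. Even with unlimited local computation, gap $(1-1/m)\Gamma-\epsilon$ requires exponentially many bits. For a $\mu$-strongly convex, $L$-smooth loss, a common weight $\sigma$, and sets of inner radius $v$, we obtain $\Gamma=\frac{v^2}{2}\big[(\sigma-\mu)_++\frac{L-\sigma}{m}\big]$. Enlarging the population removes the cost of nonconvexity if and only if all weights are equal and at most $\mu$. The transition at $\sigma=\mu$ already occurs for binary and for sparse models.
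\end{abstract}

\section{INTRODUCTION}

Agents in a federated system often have different hardware budgets, and there may be no model that all of them can run. Ebrahimi, Burbano, and Yousefian~\cite{EBY} describe this situation by the problem
\begin{align}
\min_{\bx}\quad &f(\bx)\triangleq F(\bar x)+\tfrac1{2m}\textstyle\sum_{i=1}^m\sigma_i\|x_i-\bar x\|^2\notag\\
\text{s.t.}\quad &x_i\in X_i\subseteq\R^n,\qquad i\in[m].\tag{CP-FL}\label{P}
\end{align}
Here $\bar x$ is the average of the models $x_i$, $F\triangleq\frac1m\sum_if_i$ is the average of the local losses, and $\sigma_i>0$. They treat convex sets and use $\ell_1$ balls to represent sparsity budgets. An actual limit on the number of nonzero weights, or on the number of bits per weight, gives a set that is nonconvex but still easy to project onto. This raises the question studied here: \emph{with such sets, how close to the global optimum of~\eqref{P} can an efficient method get?}

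Two features of~\eqref{P} work against each other. The loss sees only $\bar x$, and an average of many nonconvex sets is nearly convex. This suggests an error of order $1/m$. But the regularizer is centered at the same average, and it uses up curvature of the loss. For a common weight $\sigma$,
\begin{equation}\label{common}
f(\bx)=\tfrac{\sigma}{2m}\textstyle\sum_i\|x_i\|^2+\big(F(\bar x)-\tfrac\sigma2\|\bar x\|^2\big),
\end{equation}
and the term that couples the agents need not be convex. We determine the outcome exactly, including the constant. One semidefinite program governs both directions: its solution supplies the weights of an algorithm, and its dual solution supplies the hard instances.

\textbf{Related Work.} For convex sets, the method of~\cite{EBY} exchanges vectors in $\R^{mn}$ and reaches an approximately feasible $\epsilon$-solution in $\mathcal O(\epsilon^{-2})$ rounds. Personalization with quantized models has been analyzed in terms of stationarity~\cite{QuPeD}. Global guarantees for sums of nonconvex sets go back to the Shapley--Folkman--Starr theorem~\cite{Starr,Cassels}; see the survey~\cite{FMMZ}, the recent refinement~\cite{DX}, and the algorithms for affine coupling constraints in~\cite{DA,DPOSB}.

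The closest work is that of Bonnans, Liu, Oudjane, Pfeiffer, and Wan~\cite{BLOPW}. They minimize a convex function of an aggregate by relaxing decisions to probability measures, running Frank--Wolfe, and sampling. By~\eqref{common}, their results cover~\eqref{P} when the sets are bounded, gradients are exact, and all weights equal some $\sigma$ no larger than the strong convexity constant $\mu$ of $F$. After $R$ iterations they give the gap $C/(2m)+2C/R$, where $C=\frac{L-\sigma}{m}\sum_i\diam(X_i)^2$. The order $1/m$ in this regime is therefore theirs, as is the use of variances to bound the sampling error. For other weights their convexity hypothesis fails in general. To our knowledge, no matching hardness result was available in either regime.

We also borrow several techniques. Extracting a diagonal from a quadratic form by semidefinite programming comes from perspective reformulations~\cite{FG}. Our local step is the greedy step of Jones and Barron~\cite{Jones,Barron}, placed inside an accelerated loop~\cite{Lan} as in conditional gradient sliding~\cite{LZ}. Hiding a random direction from an oracle is classical~\cite{NY}. Set disjointness was used in~\cite{AK} to prove exponential communication bounds for nonconvex losses. Turning a semidefinite solution into a hard instance is in the spirit of~\cite{Rag}, although our bounds are unconditional.

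\textbf{Contributions.}
\begin{itemize}
\item[-] We identify a threshold $\Gamma$ for every $m\ge2$, all weights, and all degrees of nonconvexity. We reach $\Gamma+\epsilon$ in $\mathcal O(\epsilon^{-1/2})$ rounds with stochastic gradients, messages in $\R^n$, and exact feasibility. The sets may be unbounded.
\item[-] We prove that $\Gamma-\epsilon$ requires exponentially many queries. We also prove an exponential communication bound, whose threshold is within a factor $1-1/m$ of $\Gamma$.
\item[-] We show that weights that are unequal, or larger than $\mu$, leave an error that does not vanish as the population grows.
\item[-] We show that the term $(\sigma-\mu)v^2/2$ is unavoidable for the standard binary and sparse constraint sets when $\mu<\sigma\le L$.
\end{itemize}

\textbf{Notation.} Bold letters denote $m$-tuples of vectors. We put $\ip{\bx}{\by}_m\triangleq\frac1m\sum_i\ip{x_i}{y_i}$, with norm $\|\cdot\|_m$, and take gradients of functions of $\bx$ in this inner product. We write $\bar\sigma\triangleq\frac1m\sum_i\sigma_i$ and $t_+\triangleq\max\{t,0\}$. For a closed set $X$, $\Pi_X[x]$ is a nearest point to $x$, with ties broken arbitrarily. All measures on $X$ are finitely supported probability measures, $\delta_x$ is a point mass, and $\Var(\pi)\triangleq\E_\pi\|x-\mean(\pi)\|^2$. Following Cassels~\cite{Cassels}, we measure nonconvexity by
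\[
V_X(y)\triangleq\inf\{\Var(\pi):\pi\text{ on }X,\ \mean(\pi)=y\},\qquad v(X)^2\triangleq\sup_{y\in\conv X}V_X(y).
\]
For compact sets, $v(X)$ equals Starr's inner radius~\cite{FMMZ}. It is zero for convex sets and at most $r$ for subsets of a ball of radius $r$. For a product grid of spacing $\Delta$ it is at most $\Delta\sqrt n/2$, however large the grid is.

\section{Proposed Algorithm}

Each agent optimizes over mixtures of its feasible models and pays a price $a_i\geq0$ for the variance of its mixture. At the end it builds a mixture of low variance, using a weight $b_i$, and samples one model from it. The numbers $a_i$ and $b_i$ are specified in Section~\ref{sec:method}.

All communication takes place in a routine $\textsc{Grad}(\bw)$, which estimates
\[
\nabla_if(\bw)=\nabla F(\bar w)+\sigma_i(w_i-\bar w)-\tfrac1m\textstyle\sum_j\sigma_j(w_j-\bar w)
\]
in two rounds. First, the server averages the $w_i$ and broadcasts $\bar w$. Second, agent $j$ averages $H$ fresh stochastic gradients of $f_j$ at $\bar w$, subtracts $\sigma_j(w_j-\bar w)$, and sends the result. The server broadcasts the average of these vectors, and agent $i$ adds $\sigma_i(w_i-\bar w)$ to it.

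All access to the sets takes place in the local routine \textsc{Mix} of Algorithm~\ref{alg:mix}. For $a\geq0$ and $\beta>0$, it approximately minimizes
\begin{equation}\label{J}
J(\pi)\triangleq\E_\pi\big[\tfrac a2\|x\|^2+\ip gx\big]+\tfrac\beta2\|\mean(\pi)-u\|^2
\end{equation}
over measures on $X$. The full method is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{$\textsc{Mix}(X,a,g,\beta,u,T)$, for $T\ge2$}\label{alg:mix}
\begin{algorithmic}[1]
\State $p_0:=u$.
\For{$t=1,\dots,T$}
\State $\theta_t:=2/(t+1)$ and $\eta_t:=t(1-\theta_t)$.
\State $x_t:=\Pi_X\big[(\beta u-\beta(1-\theta_t)p_{t-1}-g)/(a+\beta\theta_t)\big]$ and $p_t:=(1-\theta_t)p_{t-1}+\theta_tx_t$.
\EndFor
\State \Return $\pi:=\sum_t\frac{2t}{T(T+1)}\delta_{x_t}$, its mean $p_T$, and $u^+:=\sum_t\eta_tp_{t-1}/\sum_t\eta_t$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Variance-Penalized Federated Rounding}\label{alg:main}
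\begin{algorithmic}[1]
\State \textbf{Input:} initial point $\by_0=\bu_0$, parameter $\lambda>0$, iteration count $R$, batch size $H$.
\For{$r=1,\dots,R$}
\State $\alpha_r:=2/(r+1)$ and $\beta_r:=4\lambda(2R-r)/(rR)$.
\State $\bw_r:=(1-\alpha_r)\by_{r-1}+\alpha_r\bu_{r-1}$ and $\bg_r:=\textsc{Grad}(\bw_r)$.
\State Agent $i$ computes $(\tilde\pi_{i,r},p_{i,r},u_{i,r}):=\textsc{Mix}(X_i,\,a_i,\,g_{i,r}-a_iw_{i,r},\,\beta_r,\,u_{i,r-1},\,8R)$.
\State $\by_r:=(1-\alpha_r)\by_{r-1}+\alpha_r\bp_r$.
\EndFor
\State $\bg_{R+1}:=\textsc{Grad}(\by_R)$.
\State Agent $i$ takes the measure $\hat\pi_i$ returned by $\textsc{Mix}(X_i,\,b_i,\,g_{i,R+1}-b_iy_{i,R},\,2\lambda,\,y_{i,R},\,2R^2)$.
\State Agent $i$ outputs $\hat x_i\sim\hat\pi_i$, independently of the other agents.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{History of the method.} Let $\mathcal F_r$ be generated by the samples drawn before the $r$-th call of \textsc{Grad}. Let $\zeta_r$ be the error of that call, that is, $\bg_r$ minus the exact gradient.

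\section{Methodology}\label{sec:method}

Let $F$ be $\mu$-strongly convex and $L$-smooth, and let $v(X_i)\le v_i$. Put $\ell\triangleq\max\{L,\sigma_1,\dots,\sigma_m\}$ and $\bar v^2\triangleq\frac1m\sum_iv_i^2$. For $\kappa\geq0$, the objective of~\eqref{P} with the loss $\frac\kappa2\|\cdot\|^2$ is
\[
q_\kappa(\bx)\triangleq\tfrac\kappa2\|\bar x\|^2+\tfrac1{2m}\textstyle\sum_i\sigma_i\|x_i-\bar x\|^2=\tfrac1{2m}\sum_{i,j}(Q_\kappa)_{ij}\ip{x_i}{x_j},
\]
where the positive semidefinite matrix $Q_\kappa\in\R^{m\times m}$ has entries
\[
(Q_\kappa)_{ij}\triangleq\sigma_i\mathbf 1_{\{i=j\}}+\tfrac1m(\kappa+\bar\sigma-\sigma_i-\sigma_j).
\]
The regularizer is quadratic, and $\|\bd\|_m^2=\|\bar d\|^2+\frac1m\sum_i\|d_i-\bar d\|^2$. Hence, for all $\bx$ and $\bd$,
\begin{equation}\label{sandwich}
q_\mu(\bd)\le f(\bx+\bd)-f(\bx)-\ip{\nabla f(\bx)}{\bd}_m\le q_L(\bd)\le\tfrac\ell2\|\bd\|_m^2.
\end{equation}
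Set $b_i\triangleq(Q_L)_{ii}$. The threshold is
\begin{equation}\label{Gamma}
\Gamma\triangleq\min\Big\{\tfrac1{2m}\textstyle\sum_i(b_i-a_i)v_i^2\ :\ a\in\R^m,\ a\ge0,\ \diag(a)\preceq Q_\mu\Big\}.
\end{equation}
Algorithm~\ref{alg:main} uses a minimizer $a$. Note that $a_i\le(Q_\mu)_{ii}\le b_i$.

For measures $\pi=(\pi_1,\dots,\pi_m)$ on $X_1,\dots,X_m$ with means $\by$, define the relaxed objective
\[
P(\pi)\triangleq f(\by)+\tfrac1{2m}\textstyle\sum_ia_i\Var(\pi_i)=G(\by)+h(\pi),
\]
where $G(\by)\triangleq f(\by)-\frac1{2m}\sum_ia_i\|y_i\|^2$ and $h(\pi)\triangleq\frac1{2m}\sum_ia_i\E_{\pi_i}\|x\|^2$. The function $h$ is linear in $\pi$, and $P=f$ on point masses. By~\eqref{sandwich} and the constraints in~\eqref{Gamma}, $G$ is convex and $\ell$-smooth.

This explains the form of $\Gamma$. Independent sampling costs at most $b_i/(2m)$ per unit of variance of agent $i$. The relaxation has already paid $a_i/(2m)$ of this cost, and~\eqref{Gamma} makes the total prepayment as large as convexity allows.

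\section{Main Results}

Throughout, $m\geq2$, and the parameters $\mu,L,\sigma_i,v_i$ are known to all parties.

\begin{assumption}\label{A1}
Each $f_i$ is differentiable, and $F$ is $\mu$-strongly convex and $L$-smooth, where $0\le\mu\le L$. The case $\mu=0$ means that $F$ is convex.
\end{assumption}
\begin{assumption}\label{A2}
Stochastic gradients of $f_i$ are unbiased, have variance at most $\nu^2$, and use independent samples.
\end{assumption}
\begin{assumption}\label{A3}
Each $X_i$ is nonempty and closed, and $v(X_i)\le v_i<\infty$.
\end{assumption}

An \emph{instance} consists of losses, sets, and projection oracles that satisfy these assumptions. Its optimal value is $f^*$.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1}--\ref{A3} hold, and put $\Gamma'\triangleq\Gamma-\frac{(L-\mu)\bar v^2}{2m^2}$. Then $(1-\frac1m)\Gamma\le\Gamma'\le\Gamma$, and the following hold.

\smallskip\noindent{\rm(i) \bf[Upper Bound]} Let $\lambda\ge\ell$. Algorithm~\ref{alg:main} uses $2R+2$ rounds and $10R^2$ projections per agent. Its output is always feasible, and for every feasible $\bx^*$,
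\[
\E f(\hat\bx)-f(\bx^*)\le\Gamma+\frac{\lambda\,(8\|\bu_0-\bx^*\|_m^2+2\bar v^2)}{R^2}+\frac{(R+2)\nu^2}{4\lambda mH}.
\]

For each $\epsilon\in(0,\Gamma)$ there are $c,\delta>0$, independent of $n$, such that the next two statements hold for all sufficiently large $n$.

\smallskip\noindent{\rm(ii) \bf[Query Lower Bound]} Consider a randomized algorithm that makes at most $e^{cn}$ queries to exact oracles for $f_i$, $\nabla f_i$, and $\Pi_{X_i}$. There is an instance on which, with probability at least $1-e^{-cn}$, its output satisfies
\[
f(\hat\bx)-f^*\ge\Gamma-\epsilon\qquad\text{or}\qquad\max_i\dist(\hat x_i,X_i)>\delta.
\]

\noindent{\rm(iii) \bf[Communication Lower Bound]} Suppose that agent $i$ knows $f_i$ and $X_i$ completely and has unlimited computing power and private randomness, and that all messages are public. Consider a protocol that, on every instance, yields with probability at least $2/3$ a feasible $\hat\bx$ with $f(\hat\bx)-f^*\le\Gamma'-\epsilon$, where agent $i$ outputs $\hat x_i$. Then it exchanges at least $e^{cn}$ bits in the worst case.
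\end{theorem}

\begin{remark}
With $\lambda=\ell$, part~(i) gives gap $\Gamma+\epsilon$ using $\mathcal O(\epsilon^{-1/2})$ rounds. Each agent uses $\mathcal O(\epsilon^{-1})$ projections and $\mathcal O(\epsilon^{-1/2}+\nu^2/(m\epsilon^2))$ stochastic gradients. In the instances of parts~(ii) and~(iii), each $f_i$ is itself $\mu$-strongly convex and $L$-smooth, and the sets lie in a ball whose radius is independent of $n$. On this class, the number of queries therefore jumps at $\Gamma$ from dimension-free to exponential. Part~(ii) also covers penalty methods, whose outputs are only nearly feasible. For convex sets $\Gamma=0$, and part~(i) gives the usual accelerated rate~\cite{Lan}.
\end{remark}

\begin{corollary}\label{cor}
{\rm(i) \bf[Common Weight]} If $\sigma_i=\sigma$ and $v_i=v$ for all $i$, then $a_i=\min\{\sigma,\mu\}$ is optimal and
\[
\Gamma=\frac{v^2}2\Big[(\sigma-\mu)_++\frac{L-\sigma}m\Big].
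\]
{\rm(ii) \bf[Large Populations]} Let all $v_i>0$, and let $\Gamma^{(k)}$ be the threshold when each agent is replaced by $k$ agents with the same $(\sigma_i,v_i)$. Then $\lim_{k\to\infty}\Gamma^{(k)}$ exists. It is zero if and only if $\sigma_1=\dots=\sigma_m\le\mu$.

\smallskip\noindent{\rm(iii) \bf[Two Weights]} Let $m\geq4$ be even and $v_i=v$. If half of the weights equal $\sigma+s$ and half equal $\sigma-s$, where $0<s<\sigma\le\mu$, then
\[
\Gamma=\frac{v^2}2\Big[\frac{s^2}{\mu-\sigma+2s}+\frac{L-\sigma}m\Big].
\]
\end{corollary}

\begin{remark}
Take $\sigma+s\le\mu$ in part~(iii). A population that uses either weight alone can reach gap $\mathcal O(1/m)$. A population that uses both cannot do so efficiently in high dimension.
\end{remark}

\section{Convergence and Lower-Bound Analysis}

We analyze the algorithm first, then construct the hard instances, and finally assemble the proofs of Theorem~\ref{main} and Corollary~\ref{cor}. Write $A_t\triangleq t(t+1)/2$. The first lemma is a proximal inequality for \textsc{Mix}. It has no additive error, which is why no diameter appears in the final bound.

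\begin{lemma}\label{lem:mix}
There is $c_T\in[0,1]$, depending only on $T$, with $1-c_T\le4/(T+1)$, such that the output of \textsc{Mix} satisfies
\begin{align}
J(\pi)+c_T\tfrac\beta2\|u^+-x\|^2&\le J(\delta_x)&&\text{for all }x\in X,\label{mix1}\\
J(\pi)&\le J(\pi')+\tfrac{2\beta}{T+1}\Var(\pi')&&\text{for all measures $\pi'$ on }X.\label{mix2}
\end{align}
\end{lemma}
\begin{proof}
Let $\pi_t=(1-\theta_t)\pi_{t-1}+\theta_t\delta_{x_t}$. Since $\theta_1=1$, the choice of $\pi_0$ is irrelevant. We have $\mean(\pi_t)=p_t$ for $t\ge1$, and $\pi_T=\pi$. As a function of $x$, the value $J((1-\theta_t)\pi_{t-1}+\theta_t\delta_x)$ is a constant plus
\[
\theta_t\big[\tfrac{a+\beta\theta_t}2\|x\|^2+\ip{g+\beta(1-\theta_t)p_{t-1}-\beta u}{x}\big],
\]
so $x_t$ minimizes it over $X$. Thus, for every $x\in X$,
\[
J(\pi_t)\le J((1-\theta_t)\pi_{t-1}+\theta_t\delta_x)=(1-\theta_t)J(\pi_{t-1})+\theta_tJ(\delta_x)-\theta_t(1-\theta_t)\tfrac\beta2\|p_{t-1}-x\|^2.
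\]
Multiply by $A_t$ and sum, using $A_t\theta_t=t$ and $A_t(1-\theta_t)=A_{t-1}$. This gives
\[
A_T\big(J(\pi)-J(\delta_x)\big)\le-\tfrac\beta2\textstyle\sum_t\eta_t\|p_{t-1}-x\|^2.
\]
Jensen's inequality yields~\eqref{mix1} with $c_T=\sum_t\eta_t/A_T$. The bounds on $c_T$ follow from $(t-2)_+\le\eta_t\le t$. For~\eqref{mix2}, average~\eqref{mix1} over $x\sim\pi'$, and use $\E J(\delta_x)=J(\pi')+\frac\beta2\Var(\pi')$ and $\E\|u^+-x\|^2\ge\Var(\pi')$.
\end{proof}

Put $\varsigma^2\triangleq\nu^2/(mH)$. All blocks of $\zeta_r$ equal the same average of $mH$ conditionally independent errors. Hence $\E[\zeta_r\mid\mathcal F_r]=0$ and $\E\|\zeta_r\|_m^2\le\varsigma^2$. From now on, $\pi_r\triangleq(1-\alpha_r)\pi_{r-1}+\alpha_r\tilde\pi_r$ denotes the tuple of measures accumulated by Algorithm~\ref{alg:main}. Since $\alpha_1=1$, its tuple of means is $\by_r$.

\begin{proposition}\label{prop:relax}
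If $\lambda\ge\ell$, then for every feasible $\bx^*$,
\[
\E P(\pi_R)-f(\bx^*)\le8\lambda\|\bu_0-\bx^*\|_m^2/R^2+R\varsigma^2/(4\lambda).
\]
\end{proposition}
\begin{proof}
Let $G_r(\bx)=G(\bw_r)+\ip{\nabla G(\bw_r)}{\bx-\bw_r}_m$, so that $G_r\le G$. Put $\bd_r=\bp_r-\bu_{r-1}$ and $D_r=\|\bu_r-\bx^*\|_m^2$. Since $\by_r-\bw_r=\alpha_r\bd_r$, smoothness of $G$ and linearity of $h$ give
\[
P(\pi_r)\le(1-\alpha_r)P(\pi_{r-1})+\alpha_r\big[G_r(\bp_r)+h(\tilde\pi_r)+\tfrac{\ell\alpha_r}2\|\bd_r\|_m^2\big].
\]
The linear terms passed to \textsc{Mix} are the blocks of $\nabla G(\bw_r)+\zeta_r$. Apply~\eqref{mix1} at $x_i^*$, average over $i$, and use $G_r(\bx^*)+h(\delta_{\bx^*})\le f(\bx^*)$. We obtain
\[
G_r(\bp_r)+h(\tilde\pi_r)\le f(\bx^*)+\tfrac{\beta_r}2\big(D_{r-1}-c_{8R}D_r-\|\bd_r\|_m^2\big)+\ip{\zeta_r}{\bx^*-\bu_{r-1}-\bd_r}_m.
\]
Since $\beta_r\ge4\lambda/r\ge2\ell\alpha_r$,
\[
-\ip{\zeta_r}{\bd_r}_m-\tfrac{\beta_r-\ell\alpha_r}2\|\bd_r\|_m^2\le\|\zeta_r\|_m^2/\beta_r.
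\]
Also $\ip{\zeta_r}{\bx^*-\bu_{r-1}}_m$ has mean zero, because $\bu_{r-1}$ is $\mathcal F_r$-measurable. With $\Delta_r=\E P(\pi_r)-f(\bx^*)$, these bounds combine to
\[
A_r\Delta_r\le A_{r-1}\Delta_{r-1}+\tfrac{r\beta_r}2\E[D_{r-1}-c_{8R}D_r]+\tfrac{r^2\varsigma^2}{4\lambda}.
\]
For $r<R$ we have $\frac{(r+1)\beta_{r+1}}{r\beta_r}=1-\frac1{2R-r}\le1-\frac1{2R}\le c_{8R}$. The distance terms therefore sum to at most $\beta_1D_0/2\le4\lambda D_0$. Finally, $\sum_{r\le R}r^2\le RA_R$ and $A_R\ge R^2/2$.
\end{proof}

\begin{proposition}\label{prop:round}
If $\lambda\ge\ell$, then $\E f(\hat\bx)\le\E P(\pi_R)+\Gamma+2\lambda\bar v^2/R^2+\varsigma^2/(2\lambda)$.
\end{proposition}
\begin{proof}
Let $\E'$ denote expectation over the final sampling only. Write $\by=\by_R$, $\bd=\hat\bx-\by$, $\bs=\E'\bd$, and $V_i=V_{X_i}(y_i)$. Apply~\eqref{mix2} to the last call of \textsc{Mix}, and take the infimum over $\pi'$ with mean $y_i$. This gives
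\[
\ip{g_{i,R+1}}{s_i}+\tfrac{b_i}2\E'\|d_i\|^2+\lambda\|s_i\|^2\le\tfrac{b_i}2V_i+2\lambda V_i/R^2.
\]
The agents sample independently, so
\[
\E'q_L(\bd)=q_L(\bs)+\tfrac1{2m}\textstyle\sum_ib_i\Var(\hat\pi_i)\le\tfrac\lambda2\|\bs\|_m^2+\tfrac1{2m}\sum_ib_i\E'\|d_i\|^2.
\]
Inserting both bounds into~\eqref{sandwich} yields
\[
\E'f(\hat\bx)\le f(\by)+\tfrac1{2m}\textstyle\sum_ib_iV_i+2\lambda\bar v^2/R^2-\ip{\zeta_{R+1}}{\bs}_m-\tfrac\lambda2\|\bs\|_m^2.
\]
The last two terms sum to at most $\|\zeta_{R+1}\|_m^2/(2\lambda)$. Since $0\le a_i\le b_i$, we have $b_iV_i\le a_i\Var(\pi_{i,R})+(b_i-a_i)v_i^2$. The first two terms thus sum to at most $P(\pi_R)+\Gamma$. Taking expectations completes the proof.
\end{proof}

The lower bounds start from the dual of~\eqref{Gamma}. Put $\Theta\triangleq\frac1{2m}\sum_ib_iv_i^2$. This is the value of $q_L$ at mutually orthogonal vectors of lengths $v_i$.

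\begin{lemma}\label{lem:dual}
We have $\Theta-\Gamma=\min\{q_\mu(\bz):z_i\in\R^m,\ \|z_i\|\ge v_i\text{ for all }i\}$.
\end{lemma}
\begin{proof}
The program $\inf\{\operatorname{tr}(Q_\mu Z):Z\succeq0,\ Z_{ii}\ge v_i^2\}$ is strictly feasible and bounded below. By strong duality its value is
\[
\max\{\textstyle\sum_ia_iv_i^2:a\ge0,\ \diag(a)\preceq Q_\mu\}=2m(\Theta-\Gamma).
\]
If $\mu>0$, the infimum is attained because $Q_\mu\succ0$. If $\mu=0$, it is attained at a large multiple of the all-ones matrix, where the value is zero. Write $Z$ as the Gram matrix of $z_1,\dots,z_m$.
\end{proof}

\noindent\textbf{The hard instances.} We arrange that the agents easily find orthogonal models, of value $\Theta$, while a hidden copy of $\bz$ has value $\Theta-\Gamma$. Fix $\epsilon\in(0,\Gamma)$ and a minimizer $\bz$ in Lemma~\ref{lem:dual}. Put
\[
\rho\triangleq\max_i\|z_i\|,\qquad\delta\triangleq\min\Big\{\frac\epsilon{18\ell\rho},\ \min_{i:\,v_i>0}v_i\Big\},\qquad d\triangleq\lfloor n/m\rfloor-1.
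\]
Since $0<\epsilon<\Gamma\le\Theta\le\ell\rho^2/2$, we have $0<\delta<\rho$. Let $e_1,\dots,e_m$ be orthonormal vectors in $\R^n$. Let $W$ be their orthogonal complement, and let $x_W$ be the component of $x$ in $W$. Identify $\R^m\otimes\R^d$ with a subspace of $W$, and put $\Omega\triangleq\{\pm d^{-1/2}\}^d$. Define a ball and $m$ cylinders by
\[
B_0\triangleq\{w\in W:\|w\|\le\delta\},\qquad B_i\triangleq\{te_i+w:t^2\le(v_i^2-\delta^2)_+,\ w\in B_0\}.
\]
For $S\subseteq\Omega$, define
\begin{align*}
K_i(S)&\triangleq\conv\big(B_i\cup\{z_i\otimes\omega:\omega\in S\}\big),&X_i(S)&\triangleq\{x\in K_i(S):\|x\|\ge v_i\},\\
C(S)&\triangleq\conv\big(B_0\cup\{\bar z\otimes\omega:\omega\in S\}\big),&\phi_S(x)&\triangleq\tfrac\mu2\|x\|^2+\tfrac{L-\mu}2\dist^2(x,C(S)).
\end{align*}
All these sets are compact and lie in the ball of radius $\rho$ about the origin. Let $\mathcal I(S_1,\dots,S_m)$ be the instance with $f_i=\phi_{S_i}$ and $X_i=X_i(S_i)$.

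\begin{lemma}\label{lem:valid}
Each $\phi_S$ is $\mu$-strongly convex and $L$-smooth, and $v(X_i(S))\le v_i$. If $S_1,\dots,S_m$ have a common element, then $f^*\le\Theta-\Gamma$ in $\mathcal I(S_1,\dots,S_m)$.
\end{lemma}
\begin{proof}
Half the squared distance to a closed convex set is convex and $1$-smooth, which gives the first claim.

If $v_i=0$, then $X_i(S)$ is convex. Let $v_i>0$. The cylinder $B_i$ is the convex hull of its points of norm $v_i$, and $\|z_i\otimes\omega\|\ge v_i$. Hence $K_i(S)=\conv X_i(S)$. A point $y\in K_i(S)$ with $\|y\|\ge v_i$ is itself feasible. If $\|y\|<v_i$, write $y=\sum_j\gamma_jx_j$ as a convex combination of points of $X_i(S)$. Choose $s_j\in(0,1]$ so that $x_j'=y+s_j(x_j-y)$ has norm $v_i$. Then $x_j'\in X_i(S)$ and $\sum_j(\gamma_j/s_j)(x'_j-y)=0$. So $y$ is the mean of a measure on the points $x'_j$, and this measure has variance $v_i^2-\|y\|^2$.

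If $\omega$ lies in every $S_i$, then $(z_i\otimes\omega)_i$ is feasible and its average lies in every $C(S_i)$. Its value is $q_\mu(\bz)=\Theta-\Gamma$.
\end{proof}

Say that $x\in\R^n$ \emph{detects} $\omega$ if $\ip x{z_i\otimes\omega}>\delta\|x_W\|$ for some $i$. The linear form $\omega\mapsto\ip x{z_i\otimes\omega}$ has norm at most $\rho\|x_W\|$. For fixed $x$ and uniform $\omega\in\Omega$, Hoeffding's inequality therefore gives
\begin{equation}\label{detect}
\Pr[x\text{ detects }\omega]\le m\exp\big(-d\delta^2/(2\rho^2)\big).
\end{equation}

\begin{lemma}\label{lem:hide}
Suppose that $x$ does not detect $\omega$. Then, for every $i$:
\begin{itemize}
\item[\rm(a)] $\phi_{\{\omega\}}$ and $\phi_\emptyset$ have the same value and gradient at $x$;
\item[\rm(b)] every nearest point to $x$ in $X_i(\emptyset)$ is also a nearest point in $X_i(\{\omega\})$;
\item[\rm(c)] if $\dist(x,X_i(\{\omega\}))\le\delta$, then $x$ is within $6\delta$ of $v_ie_i$ or of $-v_ie_i$.
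\end{itemize}
\end{lemma}
\begin{proof}
We first observe that
\begin{equation}\label{ball}
z\in W,\quad\ip xz\le\delta\|x_W\|\qquad\Longrightarrow\qquad\Pi_{\conv(B_0\cup\{z\})}[x]=\Pi_{B_0}[x].
\end{equation}
With $y=\Pi_{B_0}[x]$, it suffices to check that $\ip{x-y}{z-y}\le0$. This inner product is zero if $\|x_W\|\le\delta$. Otherwise it equals $(1-\delta/\|x_W\|)(\ip xz-\delta\|x_W\|)\le0$.

(a) Averaging over $i$ gives $\ip x{\bar z\otimes\omega}\le\delta\|x_W\|$, so~\eqref{ball} applies. The projection onto $C(S)$ determines both the value and the gradient of $\phi_S$.

(b) If $v_i=0$, use~\eqref{ball}. If $v_i>0$, all points of $X_i(\emptyset)$ have norm $v_i$, and their convex hull is $B_i$. A nearest point $x'$ therefore maximizes $\ip x\cdot$ over $B_i$. The maximum is at least $\delta\|x_W\|\ge\ip x{z_i\otimes\omega}$, so $x'$ also maximizes $\ip x\cdot$ over $K_i(\{\omega\})$. Since $x'$ has the least norm in $X_i(\{\omega\})$, it minimizes $\|\cdot\|^2-2\ip x\cdot$ over that set.

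(c) Take $x'\in X_i(\{\omega\})$ within $\delta$ of $x$. Write $x'=te_i+s\,z_i\otimes\omega+w$ with $|t|\le v_i$, $s\in[0,1]$, and $w\in B_0$. Then $x_W=s\,z_i\otimes\omega+w'$ with $\|w'\|\le2\delta$. Taking the inner product with $x_W$ gives $\|x_W\|^2\le3\delta\|x_W\|$. Hence $\|x_W\|\le3\delta$ and $\|x'_W\|\le4\delta$. As $\|x'\|\ge v_i$, we get $|t|\ge v_i-4\delta$. Thus $x-x_W$ is within $5\delta$ of one of $\pm v_ie_i$. The claim follows from $5^2+3^2\le6^2$.
\end{proof}

For the communication bound, fix $\Omega_0\subseteq\Omega$ of size $N=\lfloor\exp(d\delta^2/(4\rho^2))\rfloor$ such that $|\ip\omega{\omega'}|\le\delta/\rho$ for distinct $\omega,\omega'\in\Omega_0$. Such a set exists by Hoeffding's inequality and a union bound over pairs of $N$ random points.

\begin{lemma}\label{lem:disjoint}
If $S_1,\dots,S_m\subseteq\Omega_0$ are pairwise disjoint, then every feasible point of $\mathcal I(S_1,\dots,S_m)$ satisfies $f(\bx)\ge\Theta-\Gamma+\Gamma'-\epsilon/2$.
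\end{lemma}
\begin{proof}
Put $\tau=3\rho\delta$. Each $x_i$ is within $\delta$ of a vector $t_ie_i+z_i\otimes\omega_i$ of norm at most $\rho$, where $\omega_i\in\conv(S_i\cup\{0\})$. Likewise, each $y\in C(S_j)$ is within $\delta$ of some $\bar z\otimes\omega'$ with $\omega'\in\conv(S_j\cup\{0\})$. For $i\ne j$, disjointness gives $|\ip{\omega_i}{\omega_j}|\le\delta/\rho$ and $|\ip{\omega_i}{\omega'}|\le\delta/\rho$. Therefore
\[
|\ip{x_i}{x_j}|\le\tau\quad\text{and}\quad|\ip{x_i}y|\le\tau\qquad(i\ne j,\ y\in C(S_j)).
\]
The off-diagonal entries of $Q_\mu$ are at most $2\ell/m$ in absolute value, and $(Q_\mu)_{ii}=b_i-(L-\mu)/m\geq0$. Hence
\[
q_\mu(\bx)\ge\Theta-\tfrac{(L-\mu)\bar v^2}{2m}-\ell\tau.
\]
Next fix $j$, and put $s=\frac1m\sum_{i\ne j}x_i$. For $y\in C(S_j)$,
\[
\|\bar x-y\|^2\ge\|s\|^2+2\ip{x_j/m-y}s\ge\tfrac1{m^2}\textstyle\sum_{i\ne j}v_i^2-4\tau.
\]
Averaging over $j$ gives $\frac1m\sum_j\dist^2(\bar x,C(S_j))\ge(m-1)\bar v^2/m^2-4\tau$. Consequently,
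\[
f(\bx)=q_\mu(\bx)+\tfrac{L-\mu}{2m}\textstyle\sum_j\dist^2(\bar x,C(S_j))\ge\Theta-\tfrac{(L-\mu)\bar v^2}{2m^2}-3\ell\tau.
\]
Finally, $3\ell\tau\le\epsilon/2$ by the choice of $\delta$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{main}.} Since $b_i-a_i\ge b_i-(Q_\mu)_{ii}=(L-\mu)/m$, we have $\Gamma\ge(L-\mu)\bar v^2/(2m)$. This gives $\Gamma'\ge(1-1/m)\Gamma$. Part~(i) follows by adding the bounds of Propositions~\ref{prop:relax} and~\ref{prop:round}. For the other parts, take $c=\delta^2/(5m\rho^2)$.

(ii) Let $\mathcal I_\emptyset$ and $\mathcal I_\omega$ be the instances in which all $S_i$ equal $\emptyset$ and $\{\omega\}$, respectively. Fix projection oracles for $\mathcal I_\emptyset$. By Lemma~\ref{lem:hide}(b), we may let the oracles of $\mathcal I_\omega$ return the same answers at all points that do not detect $\omega$.

Fix the random seed of the algorithm and run it on $\mathcal I_\emptyset$. Its query points and its $m$ output blocks do not depend on $\omega$. Draw $\omega$ uniformly. By~\eqref{detect}, the probability that one of these points detects $\omega$ is at most
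\[
(e^{cn}+m)\,m\exp\big(-d\delta^2/(2\rho^2)\big)\le e^{-cn}
\]
for large $n$. If none does, Lemma~\ref{lem:hide}(a) and the choice of oracles show that the run on $\mathcal I_\omega$ is identical.

Suppose that in this case every $\hat x_i$ is within $\delta$ of $X_i(\{\omega\})$. By Lemma~\ref{lem:hide}(c), $\|\hat\bx-\bx^\circ\|_m\le6\delta$ for some $\bx^\circ=(\pm v_ie_i)_i$. The average of $\bx^\circ$ is orthogonal to $W$, and $0\in C(\{\omega\})\subseteq W$. Hence $f(\bx^\circ)=q_L(\bx^\circ)=\Theta$. Since $f\ge0=f(0)$ and $f$ is convex and $\ell$-smooth, $\|\nabla f(\bx^\circ)\|_m\le\ell\rho$. Convexity and Lemma~\ref{lem:valid} now give
\[
f(\hat\bx)\ge\Theta-6\ell\rho\delta\ge f^*+\Gamma-\epsilon.
\]
The conclusion thus holds with probability at least $1-e^{-cn}$ over the seed and $\omega$. It therefore holds with this probability for some fixed $\omega$.

(iii) We use the following theorem of Gronemeier~\cite[Theorem~1.2]{Gro}. Suppose that $m$ players hold subsets of an $N$-element set. The subsets are either pairwise disjoint, or share one element and are otherwise disjoint. Then any randomized blackboard protocol that distinguishes the two cases with sufficiently small constant error uses at least a constant times $N/m$ bits.

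Given such subsets of $\Omega_0$, the players run the assumed protocol on $\mathcal I(S_1,\dots,S_m)$. Player $i$ can construct $f_i$ and $X_i$ from $S_i$ alone. Put $\Theta'=\Theta-\Gamma+\Gamma'$, and suppose that the protocol succeeds. In the intersecting case, $f(\hat\bx)\le\Theta'-\epsilon$ by Lemma~\ref{lem:valid}. In the disjoint case, $f(\hat\bx)\ge\Theta'-\epsilon/2$ by Lemma~\ref{lem:disjoint}.

The players can evaluate $f(\hat\bx)$ to within $\epsilon/8$ with $\mathcal O(n\log n)$ further bits. Each posts a rounded copy of $\hat x_i$, and then a rounded value of its summand $f_i(\bar x)+\frac{\sigma_i}2\|x_i-\bar x\|^2$ at the posted point. This suffices because $\|\hat x_i\|\le\rho$ and the summands are Lipschitz on bounded sets, uniformly in $n$. The players thus distinguish the two cases with probability at least $2/3$, and a constant number of repetitions makes the error small. Since $N$ is at least a constant times $e^{5cn/4}$, the protocol uses at least $e^{cn}$ bits for large $n$.\qed

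\begin{remark}\label{rem:exact}
If the minimizer can be chosen with $\bar z=0$, then part~(iii) holds with $\Gamma$ in place of $\Gamma'$. Indeed, $C(S)=B_0$ in that case, and the proof of Lemma~\ref{lem:disjoint} can use $\dist^2(\bar x,B_0)\ge\|\bar x\|^2-2\rho\delta\ge\bar v^2/m-2\tau$. This applies to Corollary~\ref{cor}(i) with $\sigma\le\mu$, where the vertices of a centered regular simplex attain $\Theta-\Gamma=\sigma v^2/2$. The Shapley--Folkman error $(L-\sigma)v^2/(2m)$ is therefore unavoidable, with its constant, even under unlimited local computation.
\end{remark}

\noindent\textbf{Proof of Corollary~\ref{cor}.} In~\eqref{Gamma}, we may average $a$ over permutations of agents with equal $(\sigma_i,v_i)$. This preserves feasibility and the objective value.

(i) We may take $a$ constant. The eigenvalues of $Q_\mu$ are $\sigma$ and $\mu$, and $b_i=\sigma+(L-\sigma)/m$.

(ii) Let $k\ge2$, and take $a$ constant on each group of $k$ agents. The matrix of the enlarged population acts as $Q_\mu$ on vectors that are constant on each group. It acts as multiplication by $\sigma_i$ on vectors that are supported on group $i$ and sum to zero. Hence
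\begin{equation}\label{replicate}
\Gamma^{(k)}=\min_{\substack{0\le a_i\le\sigma_i\\ \diag(a)\preceq Q_\mu}}\frac1{2m}\sum_i(\sigma_i-a_i)v_i^2\ +\ \frac1{2km^2}\sum_i(L+\bar\sigma-2\sigma_i)v_i^2.
\end{equation}
The first term is the limit. It vanishes exactly when $\diag(\sigma_1,\dots,\sigma_m)\preceq Q_\mu$, that is, when the matrix $M_{ij}=\mu+\bar\sigma-\sigma_i-\sigma_j$ is positive semidefinite. Since $M_{ii}M_{jj}-M_{ij}^2=-(\sigma_i-\sigma_j)^2$, this forces all weights to equal some $\sigma$. All entries of $M$ are then $\mu-\sigma$, so $M\succeq0$ if and only if $\sigma\le\mu$.

(iii) Apply~\eqref{replicate} to two agents with weights $\sigma+s$ and $\sigma-s$, each replicated $m/2$ times. The second term becomes $(L-\sigma)v^2/(2m)$. Put $\gamma=(\mu-\sigma)/2$. The $2\times2$ matrix $Q_\mu$ has diagonal entries $\sigma+\gamma$ and off-diagonal entries $\gamma$. With $t_i=\sigma+\gamma-a_i$, the first term is the minimum of $\frac{v^2}4(t_1+t_2-2\gamma)$. The constraints imply $t_2\ge\gamma+s$ and $t_1\ge\gamma^2/t_2$. As $t+\gamma^2/t$ increases for $t>\gamma$, the best choice is $t_2=\gamma+s$ and $t_1=\gamma^2/(\gamma+s)$. This choice satisfies all constraints, and its value is $v^2s^2/(4(\gamma+s))$.\qed

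\section{Binary and Sparse Models}

The sets $X_i(S)$ were designed for the lower bound. We now show that the transition at $\sigma=\mu$ also occurs for two standard, publicly known sets:
\[
X^{\rm bin}\triangleq\{\pm n^{-1/2}\}^n,\qquad X^{\rm sp}\triangleq\{x:\|x\|_0\le k,\ \|x\|\le1\}.
\]
Both satisfy $v(X)\le1$. With a common weight $\sigma$, Algorithm~\ref{alg:main} therefore reaches the gap $\frac12(\sigma-\mu)_++\frac{L-\sigma}{2m}+\epsilon$.

\begin{proposition}
Let $\sigma_i=\sigma$ with $\mu<\sigma\le L$, and let $\delta\in(0,1)$. Let all $X_i$ equal the same set $X\in\{X^{\rm bin},X^{\rm sp}\}$. Consider a randomized algorithm that makes at most $K$ value and gradient queries and returns a feasible point. There is a $\mu$-strongly convex, $L$-smooth loss, shared by all agents, for which
\[
\Pr\big[f(\hat\bx)-f^*\ge\tfrac12(\sigma-\mu)-L\delta\big]\ge1-(K+1)p.
\]
Here $p=e^{-n\delta^2/2}$ for $X^{\rm bin}$ and $p=\big(16ek/(\delta^4n)\big)^{\delta^2k/4}$ for $X^{\rm sp}$, for every $m$.
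\end{proposition}
\begin{proof}
We may assume $p<1$. For $X^{\rm bin}$, let $\omega$ be uniform in $X$, and put $g=0$. For $X^{\rm sp}$, let $\omega=\mathbf 1_I/\sqrt k$ for a uniform $k$-subset $I\subseteq[n]$, and put $g=\sigma\mathbf 1/\sqrt k$. In both cases $\omega$ minimizes $\chi(x)=\frac\sigma2\|x\|^2-\ip gx$ over $X$. In the sparse case this follows from $\ip gx\le\sigma\|x\|$ on $X$. Call the minimum $\chi^*$.

For a fixed unit vector $x$, we claim that $\Pr[\ip x\omega>\delta]\le p$. In the binary case this is Hoeffding's inequality. In the sparse case, let $\Lambda$ be the set of coordinates at which $x$ exceeds $\delta/(2\sqrt k)$. Then $|\Lambda|\le4k/\delta^2$ and $\ip x\omega\le\delta/2+\sqrt{|I\cap\Lambda|/k}$. The event thus requires $|I\cap\Lambda|\ge t$, where $t=\lceil\delta^2k/4\rceil$. This has probability at most $\binom{|\Lambda|}t(k/n)^t\le(e|\Lambda|k/(tn))^t\le p$.

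Let $B$ be the ball of radius $\delta$ about the origin. Give every agent the loss $\phi-\ip g\cdot$, where
\[
\phi(x)=\tfrac\mu2\|x\|^2+\tfrac{L-\mu}2\dist^2\big(x,\conv(B\cup\{\omega\})\big).
\]
By~\eqref{common}, $f(\bx)=\frac1m\sum_i\chi(x_i)+\phi(\bar x)-\frac\sigma2\|\bar x\|^2$. Taking all $x_i=\omega$ gives $f^*\le\chi^*-\frac12(\sigma-\mu)$.

Run the algorithm on the loss in which $B$ replaces $\conv(B\cup\{\omega\})$, and let $y$ be the average of its output. With probability at least $1-(K+1)p$, the inequality $\ip x\omega\le\delta\|x\|$ holds at all query points and at $x=y$. By~\eqref{ball} with $W=\R^n$, the run on the true loss is then identical. Moreover, since $\|y\|\le1$,
\[
\phi(y)=\tfrac\mu2\|y\|^2+\tfrac{L-\mu}2(\|y\|-\delta)_+^2\ge\tfrac L2\|y\|^2-L\delta.
\]
As $L\ge\sigma$, we obtain $f(\hat\bx)\ge\chi^*-L\delta$. Averaging over $\omega$ yields a fixed loss with the stated property.
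\end{proof}

\section{CONCLUSION}

With nonconvex local sets, the best worst-case accuracy for~\eqref{P} that subexponentially many queries can deliver in high dimension is exactly $\Gamma$. A federated method approaches it at an accelerated rate. In a large population $\Gamma$ vanishes only if the agents share one weight and that weight does not exceed the strong convexity of the loss. Two questions remain open. Under unlimited local computation, our lower bound equals $\Gamma$ when $L=\mu$ and in the setting of Remark~\ref{rem:exact}, but in general it can be smaller by a factor $1-1/m$. We also do not know the optimal number of rounds needed to reach $\Gamma+\epsilon$.

\begin{thebibliography}{99}\small
\bibitem{EBY} M.~Ebrahimi, D.~Burbano, and F.~Yousefian, ``A locally penalized cross-estimate federated method with guarantees for constrained personalized learning,'' arXiv:2603.19617, 2026.
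\bibitem{QuPeD} K.~Ozkara, N.~Singh, D.~Data, and S.~Diggavi, ``QuPeD: Quantized personalization via distillation with applications to federated learning,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{Starr} R.~M.~Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, vol.~37, 1969.
\bibitem{Cassels} J.~W.~S.~Cassels, ``Measures of the non-convexity of sets and the Shapley--Folkman--Starr theorem,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~78, 1975.
\bibitem{FMMZ} M.~Fradelizi, M.~Madiman, A.~Marsiglietti, and A.~Zvavitch, ``The convexification effect of Minkowski summation,'' arXiv:1704.05486, 2017.
\bibitem{DX} S.~S.~Dey and J.~Xu, ``Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley--Folkman perspective,'' arXiv:2601.19003, 2026.
\bibitem{DA} B.~Dubois-Taine and A.~d'Aspremont, ``Frank-Wolfe meets Shapley-Folkman: A systematic approach for solving nonconvex separable problems with linear constraints,'' arXiv:2406.18282, 2024.
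\bibitem{DPOSB} B.~Dubois-Taine, L.~Pfeiffer, N.~Oudjane, A.~Seguret, and F.~Bach, ``Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints,'' arXiv:2602.06637, 2026.
\bibitem{BLOPW} J.~F.~Bonnans, K.~Liu, N.~Oudjane, L.~Pfeiffer, and C.~Wan, ``Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution,'' arXiv:2204.02366, 2022.
\bibitem{FG} A.~Frangioni and C.~Gentile, ``SDP diagonalizations and perspective cuts for a class of nonseparable MIQP,'' \emph{Oper. Res. Lett.}, vol.~35, 2007.
\bibitem{Jones} L.~K.~Jones, ``A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training,'' \emph{Ann. Statist.}, vol.~20, 1992.
\bibitem{Barron} A.~R.~Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
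\bibitem{Lan} G.~Lan, ``An optimal method for stochastic composite optimization,'' \emph{Math. Program.}, vol.~133, 2012.
\bibitem{LZ} G.~Lan and Y.~Zhou, ``Conditional gradient sliding for convex optimization,'' \emph{SIAM J. Optim.}, vol.~26, 2016.
\bibitem{NY} A.~S.~Nemirovski and D.~B.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{AK} D.~Alistarh and J.~H.~Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222, 2020.
\bibitem{Rag} P.~Raghavendra, ``Optimal algorithms and inapproximability results for every CSP?'' in \emph{Proc. STOC}, 2008.
\bibitem{Gro} A.~Gronemeier, ``Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness,'' in \emph{Proc. STACS}, 2009; arXiv:0902.1609.
\end{thebibliography}

\end{document}
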